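# Convergence of BDF solvers with local error control for analytic models, with an application to adaptive precision pattern search

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive precision optimization algorithms need a bound on the simulation error that tends to zero with the solver tolerance, uniformly in the design parameter. Solvers based on backward differentiation formulas (BDF) test only an estimate of the local error, and a smooth model can deceive this test. We derive the missing bound for analytic semi-explicit index-one models on a compact design set, in exact arithmetic.

For variable-step, variable-order solvers with bounded step growth, we bound the global error by a constant times the sum of the starting error and the solver's own corrections, once this sum is small. No zero-stability, maximum step size or non-vanishing leading error term is needed. For a class of semilinear systems, the constant is independent of stiffness and dimension.

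For each fixed order $k\le6$, we then analyze a step doubling controller with sufficiently conservative parameters that depend only on $k$. For small tolerances $\varepsilon$, it reaches the final time in $O(\varepsilon^{-1/(k+1)})$ attempted steps, with error $O(\varepsilon^{k/(k+1)})$. These bounds are also independent of stiffness if the linear part is self-adjoint, the nonlinearity is Lipschitz and the derivatives of the solution are bounded. With this solver, the pattern search of Wetter and Polak has stationary accumulation points, without any hypothesis on the global error. With the Dormand–Prince pair, it fails on a polynomial model.

*Keywords:* Local error control; Backward differentiation formulas; Stiff systems; Generalized pattern search

## 1. Introduction

In simulation-based design, the cost function is evaluated by an adaptive solver whose accuracy is set through a tolerance $\varepsilon$. Wetter and Polak [15] showed that a pattern search that progressively tightens $\varepsilon$ has stationary accumulation points. They require the error to be at most $K\varphi(\varepsilon)$ for all designs, where the function $\varphi$ is known and the constant $K$ need not be. Their simulations use the BDF code DASPK. As they point out, this code controls only the local error, so they had to assume the global bound.

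Three difficulties stand in the way of proving such a bound. First, the error estimate samples the model at finitely many points and can vanish when the error does not. Second, stiff solvers take steps for which the asymptotic expansions behind the estimate are not valid. Third, step changes excite the parasitic modes of a multistep formula. These can cause further rejections, so the solver might never reach the final time.

For Runge–Kutta codes, Stuart [14] proved convergence for almost all initial data, and deterministic convergence after modifying the code. Lamba and Stuart [12] and Lamba [11] extended this theory to particular pairs and to generic vector fields. Higham and Stuart [9] derive global results from the hypothesis that the error control succeeds. For multistep codes, the classical results [7,13] rest on restrictions of the mesh that secure stability. Residual-based error bounds for BDF discretizations of parabolic equations are given in [1,10]. Feischl and Niederkofler [4] obtain optimal rates by refining the whole time grid repeatedly, and they note that the convergence of one-pass step control remains poorly understood.

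In this paper, we resolve the three difficulties for analytic models. Theorem 6.2 bounds the global error of any run with bounded step growth by its starting error and quantities that the solver already has. The residual between the nodes does not appear. Theorem 6.5 proves termination, and convergence with the full order, for a one-pass BDF solver of fixed order with conservative step control. Under the structural conditions stated there, both results are uniform in the stiffness. Theorem 6.6 applies them to the algorithm of [15].

The main observation is that consecutive polynomials of a multistep solver are close to each other. Hence a single polynomial nearly satisfies the differential equation at many nodes. For an analytic model, it must then nearly satisfy the equation between the nodes as well.

## 2. Nomenclature

### 2.1. Conventions

(1) The state space $\mathbb R^m$ carries an arbitrary norm, unless stated otherwise. The coordinate vectors are $e_i$.

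(2) A function is analytic on a closed set if it is real analytic on a neighborhood of that set.

(3) The letter $C$ denotes constants that may change from line to line. They have the same dependencies as the constant in the statement being proved.

(4) We use the following consequence of Lagrange interpolation. If a polynomial of degree at most $k$ is bounded by $\eta$ on an interval of length $h$, then its $l$th derivative is bounded by $C(k,\Omega)\eta h^{-l}$ on any enclosing interval of length at most $\Omega h$.

(5) Arithmetic is exact, and implicit equations are solved exactly.

## 3. Minimization problem

Let $\mathbf X\subset\mathbb R^n$ be a compact box and let $F$ be continuously differentiable. We consider

$$\min_{x\in\mathbf X}f(x),\qquad f(x)\triangleq F(z(x,1)),\tag{1}$$

where $z$ solves a system of differential algebraic equations (DAE)

$$\dot z=\Psi(x,t,z,\mu),\qquad \gamma(x,t,z,\mu)=0,\qquad z(x,0)=z_0(x).$$

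As in [15], we assume that the algebraic equation has a unique solution $\mu$, at which $\partial\gamma/\partial\mu$ is non-singular. Eliminating $\mu$ gives

$$\dot z=g(x,t,z),\qquad t\in[0,1].\tag{2}$$

If $\Psi$ and $\gamma$ are analytic, so is $g$. A BDF solver that enforces the algebraic equation at each node is a BDF solver for (2).

**Assumption 3.1 (Analytic model).** *The function $g$ is analytic on $\mathbf X\times[0,1]\times\mathbb R^m$, the function $z_0$ is analytic on $\mathbf X$, and the solution of (2) exists on $[0,1]$ for every $x\in\mathbf X$.*

Under this assumption, $z$ is analytic on $\mathbf X\times[0,1]$ and $f$ is continuously differentiable. To obtain constants that do not depend on the stiffness, we use a more general assumption that separates a linear part.

**Assumption 3.2 (Semilinear structure).** *There are analytic functions $\Phi_1,\dots,\Phi_p$ on $\mathbf X\times[0,1]\times\mathbb R^d$, numbers $\nu,M\ge1$ and $\vartheta\in[0,1)$, and a function $L$ such that the following hold for every $x\in\mathbf X$.*

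*(1) We have $g(x,t,z)=Az+G(x,t,z)$, with*

$$G(x,t,z)=\sum_{l=1}^p\Phi_l(x,t,Sz)\,\Pi_l(z).$$

*Here $S:\mathbb R^m\to\mathbb R^d$ is linear with $\|S\|\le M$, and the maps $\Pi_l:\mathbb R^m\to\mathbb R^m$ are polynomials of degree at most $\nu$.*

*(2) We have $\|e^{sA}\|\le M$ for $s\ge0$. For $s\in(0,1]$, $t\in[0,1]$ and $\|y\|,\|y'\|\le\varrho$,*

$$\|e^{sA}(G(x,t,y)-G(x,t,y'))\|\le L(\varrho)\,s^{-\vartheta}\|y-y'\|.$$

*(3) The solution exists on $[0,1]$ and satisfies $\|z(x,t)\|\le M$.*

We call $(\mathbf X,\Phi,\nu,M,\vartheta,L)$ the *data*. The data do not include the dimension $m$, the norm, or $A$, $S$, $\Pi_l$ and $z_0$. The last four may depend on $x$ in any way.

Assumption 3.1 implies Assumption 3.2, with $A=0$, $S=I$, $\Pi_l=e_l$ and $\vartheta=0$. In general, $\vartheta=0$ implies that $G$ is Lipschitz on balls, with constant $L(\varrho)$.

The case $\vartheta=1/2$ describes a wall with nonlinear surface fluxes. Let $A$ be the Neumann difference Laplacian on $m$ equal cells of the unit interval, and use the maximum norm. A flux enters the first cell through $\Pi_1=me_1$. We have $\|e^{sA}\|=1$, and the cosine expansion gives

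$$\|e^{sA}\Pi_1\|\le2\sum_{j\ge0}e^{-4j^2s}\le3s^{-1/2},\qquad s\in(0,1].$$

Thus condition (2) holds uniformly in the spatial grid.

From now on we usually omit the argument $x$.

## 4. Computation of approximate solutions of the DAE system

### 4.1. Variable-step, variable-order solvers

A multistep solver carries a polynomial and corrects it at each step [2,6]. The next definition retains only this feature and a limit on step growth.

**Definition 4.1 (Run).** *Let $k\ge1$ and $\omega>1$. A $(k,\omega)$-run consists of nodes $0=t_0<\dots<t_N\le1$ and polynomials $P_0,\dots,P_N$ of degree at most $k$. The steps $h_j\triangleq t_j-t_{j-1}$ must satisfy $h_{j+1}\le\omega h_j$. With $I_j\triangleq[t_{j-1},t_j]$, we define the defects $d_j(t)\triangleq\dot P_j(t)-g(t,P_j(t))$, the corrections*

$$\eta_j\triangleq\max_{I_j}\|P_j-P_{j-1}\|+h_j\|d_j(t_j)\|,\qquad j\ge1,$$

*and the starting error*

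$$\eta_0\triangleq\max_{I_1}\big(\|P_0-z\|+h_1\|\dot P_0-\dot z\|\big).$$

For the usual start $P_0(t)=z_0+tg(0,z_0)$, we have $\eta_0\le\frac32h_1^2\max_{I_1}\|\ddot z\|$. For $j\ge1$, the number $\eta_j$ involves the model only at the node $t_j$.

Consider the formulas of DASSL and DASPK [2], for which $k=5$ and $\omega=2$. At order $k_j$, the polynomial $P_j$ interpolates the computed values $y_j,\dots,y_{j-k_j}$. The predictor $\hat P_j$ interpolates $y_{j-1},\dots,y_{j-k_j-1}$. The error test is applied to a multiple of $E_j\triangleq y_j-\hat P_j(t_j)$, and the corrector equation is

$$\dot{\hat P}_j(t_j)+\frac{E_j}{h_j}\sum_{i=1}^{k_j}\frac1i=g(t_j,y_j).$$

Now $P_j-\hat P_j=E_j\ell$, where the Lagrange polynomial $\ell$ satisfies $0\le\ell\le1$ on $I_j$ and $1\le h_j\dot\ell(t_j)\le k_j$. Hence

$$\eta_j\le k_j\|E_j\|+\max_{I_j}\|\hat P_j-P_{j-1}\|.$$

The last term vanishes if the order is unchanged. Otherwise it consists of the stored divided differences that are added or dropped.

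### 4.2. A solver with step control

To count steps, we must specify a controller. We use the BDF of order $k$ in Nordsieck form [6]. Let $\Lambda(\xi)\triangleq\prod_{i=1}^k(1+\xi/i)$. A *trial* of length $h$ from $t_j$ seeks $E\in\mathbb R^m$ such that

$$P^+(t)\triangleq P_j(t)+E\,\Lambda\Big(\frac{t-t_j-h}{h}\Big)
\quad\text{satisfies}\quad
\dot P^+(t_j+h)=g(t_j+h,P^+(t_j+h)).\tag{3}$$

**Algorithm 4.2.**

**Data.** Order $k\in\{1,\dots,6\}$; tolerance $\varepsilon\in(0,1)$; parameters $r\in\{1/2,1/4,\dots\}$ and $\beta\in(0,1)$.

**Step 0.** Set $j=0$, $t_0=0$ and $P_0(t)=z_0+tg(0,z_0)$. Let $h$ be the largest power of two with $h\le\sqrt\varepsilon$.

**Step 1.** *Error test.* If (3) has no solution with $\|E\|\le\varepsilon$, replace $h$ by $rh$ and repeat Step 1.

**Step 2.** *Acceptance.* For such a solution, set $P_{j+1}=P^+$ and $t_{j+1}=t_j+h$. Replace $j$ by $j+1$. If $t_j=1$, stop.

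**Step 3.** *Doubling.* Replace $h$ by $2h$ if at least $k$ steps have been accepted since $h$ was last set, the last $k$ of them had $\|E\|\le\beta\varepsilon$, and $t_j$ is a multiple of $2h$. Go to Step 1.

The node $t_j$ is always a multiple of $h$, so no trial passes $t=1$. The accepted steps form a $(k,2)$-run. Since $0\le\Lambda\le1$ on $[-1,0]$, they satisfy $\eta_j\le\varepsilon$ for $j\ge1$. Moreover, $d_j(t_j)=0$ for all $j\ge0$.

## 5. Optimization algorithm

Let $f^*(\varepsilon,x)\triangleq F(P_N(1))$ be the computed cost. We use the algorithm of [15] with the function $\varphi(\varepsilon)=10\varepsilon$ chosen there.

**Algorithm 5.1 (Wetter and Polak).**

**Data.** Parameters $\alpha\in(0,1)$ and $\zeta\ge0$; an initial design $x_0\in\mathbf X$; a mesh size $\Delta>0$; tolerances $\varepsilon_1>\varepsilon_2>\cdots$ that tend to zero.

**Step 0.** Set $i=0$ and $\varepsilon=\varepsilon_1$.

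**Step 1.** If some $x'\in\{x_i\pm\Delta e_l\}_{l=1}^n\cap\mathbf X$ satisfies $f^*(\varepsilon,x')-f^*(\varepsilon,x_i)<-\zeta\varphi(\varepsilon)$, set $x_{i+1}=x'$ and go to Step 3.

**Step 2.** *Unsuccessful iteration.* Set $x_{i+1}=x_i$ and pass to the next tolerance. Halve $\Delta$ as long as $\Delta^2>\varphi(\varepsilon)^\alpha$.

**Step 3.** Replace $i$ by $i+1$ and go to Step 1.

## 6. Convergence results

### 6.1. The global error

We first show that a fixed number of samples controls every member of a compact analytic family. The Noetherian argument goes back to Bautin; see [5] for inequalities of this type.

**Proposition 6.1.** *Let $\psi(a,\xi)$ be real-valued and analytic on $\mathbf A\times[0,1]$, where $\mathbf A$ is a compact subset of a Euclidean space. There is an integer $W$ with the following property. For every $\delta>0$ there is a constant $C$ such that*

$$\max_{\xi\in[0,1]}\big(|\psi(a,\xi)|+|\partial_\xi\psi(a,\xi)|\big)\le C\max_{1\le i\le W}|\psi(a,\xi_i)|$$

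*for all $a\in\mathbf A$ and all $\xi_1<\dots<\xi_W$ in $[0,1]$ with gaps at least $\delta$.*

**Proof.** Write $\psi^{(l)}=\partial_\xi^l\psi$. The ring of analytic germs at a point is Noetherian. Hence, near each point, some $\psi^{(l+1)}$ is a combination of $\psi,\dots,\psi^{(l)}$ with analytic coefficients. By differentiation, so are all higher derivatives. Compactness gives $D\ge1$ and $B$ such that

$$|\psi^{(D+1)}|\le B\Sigma\quad\text{on }\mathbf A\times[0,1],\qquad \Sigma\triangleq\sum_{l=0}^D|\psi^{(l)}|.$$

Choose an integer $b\ge2(1+B)$ and set $W=bD+1$. Some $D+1$ consecutive sample points span an interval $I$ of length at most $1/b$.

Fix $a$. Let $\sigma$ be the largest absolute sample value, and let $m_l=\max_I|\psi^{(l)}|$. For each $l\le D$, the mean value theorem for divided differences gives a point of $I$ where $|\psi^{(l)}|\le C\sigma$. Thus $m_l\le C\sigma+m_{l+1}/b$. Summing over $l$ gives

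$$\sum_{l\le D}m_l\le C\sigma+\frac{1+B}{b}\sum_{l\le D}m_l.$$

Hence $\Sigma\le C\sigma$ on $I$. Since $|\partial_\xi\Sigma|\le(1+B)\Sigma$ almost everywhere, Gronwall's inequality extends this bound to $[0,1]$. □

To treat stiff components, we filter the defect with $R_h\triangleq(I-hA)^{-1}$, as is customary for stiff error estimates [8]. The formula $hR_h=\int_0^\infty e^{-s/h}e^{sA}\,ds$ and Assumption 3.2 give

$$\|R_h\|\le M,\qquad\|hAR_h\|\le M+1,\qquad
\|hR_h(G(t,y)-G(t,y'))\|\le C(\varrho)\|y-y'\|\tag{4}$$

for $0<h\le2$ and $\|y\|,\|y'\|\le\varrho$.

**Theorem 6.2 (Corrections bound the global error).** *Suppose that Assumption 3.2 holds. There is a constant $K\ge1$, depending only on $k$, $\omega$ and the data, such that every $(k,\omega)$-run with $\eta\triangleq\sum_{j=0}^N\eta_j\le1/K$ satisfies*

$$\max_{1\le j\le N}\ \max_{I_j}\|P_j-z\|\le K\eta.$$

**Proof.** We use induction on $N$. All constants below are independent of $N$ and $K$, and $K$ is chosen at the end.

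*Choice of $W$.* We have $\|P_0\|\le M+1$ on $I_1$. The induction hypothesis gives $\|P_j\|\le M+1$ on $I_j$ for $1\le j<N$. Since step growth is bounded and $\eta_N\le1$, there is a number $\varrho\ge M+1$, depending only on $k$, $\omega$ and $M$, such that

$$\|P_j\|\le\varrho\quad\text{on }I_j,\qquad1\le j\le N.\tag{5}$$

Consider the functions

$$\psi(\xi)=\pi_0(\xi)+\sum_{l=1}^p\Phi_l(x,t+H\xi,Q(\xi))\,\pi_l(\xi),\qquad \xi\in[0,1].\tag{6}$$

Here $x\in\mathbf X$ and $0\le t\le t+H\le1$. The $\mathbb R^d$-valued polynomial $Q$ has degree at most $k$ and is bounded by $M(\varrho+1)$ on $[0,1]$. The $\pi_l$ are arbitrary real polynomials of degree at most $k\nu$.

By homogeneity, we may restrict the joint coefficient vector of the $\pi_l$ to the unit sphere. The parameter set is then compact, so Proposition 6.1 applies to the whole family (6). Let $W$ be the resulting integer, and set $\Omega\triangleq2(1+\omega+\dots+\omega^W)$.

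*Division into blocks.* Start with $b=N$. Let $a$ be the largest index in $\{1,\dots,b\}$ with $t_b-t_{a-1}>\Omega h_a$, and set $a=0$ if there is none. Then $a<b$. Call $[t_a,t_b]$ a block. If $a>0$, repeat the construction with $b$ replaced by $a$.

Consider one block, of length $H$. By construction,

$$t_b-t_{i-1}\le\Omega h_i,\qquad a<i\le b.\tag{7}$$

If $a>0$, the growth limit gives

$$t_{\min(b,a+W)}-t_{a-1}\le\Omega h_a/2<(t_b-t_{a-1})/2.$$

Hence $a+W<b$, and (7) implies

$$h_i\ge H/(2\Omega),\qquad a<i\le a+W.\tag{8}$$

*One polynomial for each block.* Set $P=P_{a+1}$ if $a>0$, and $P=P_0$ if $a=0$. Let $\sigma$ be the sum, and $\bar\eta$ the maximum, of the $\eta_i$ with $a<i\le b$. Include $\eta_0$ in both if $a=0$. By (7),

$$\|(P_i-P_{i-1})^{(l)}\|\le C\eta_ih_i^{-l}\quad\text{on }[t_{i-1},t_b],\qquad l=0,1,2.\tag{9}$$

Therefore

$$\|P_j-P\|\le C\sigma\quad\text{on }I_j,\qquad a<j\le b.\tag{10}$$

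If $K$ is large enough, (5) and (10) give $\|P\|\le\varrho+1$ on the block.

*The filtered defect.* Define

$$u(t)\triangleq HR_H\big(\dot P(t)-AP(t)-G(t,P(t))\big).\tag{11}$$

Suppose that $a>0$ and $a<j\le a+W$. At $t=t_j$ we have

$$u=HR_H\big(d_j+(\dot P-\dot P_j)-A(P-P_j)-G(t,P)+G(t,P_j)\big).$$

By (4), (8) and (9), this has norm at most $C\bar\eta$.

If $a=0$, we use the same identity with $z$ in place of $P_j$. Since $H\le\Omega h_1$, it gives $\|u\|\le C\eta_0$ on all of $I_1$.

In both cases, $\|u\|\le C\bar\eta$ at $W$ points of the block with gaps at least $H/(2\Omega W)$. For any linear functional $\lambda$ of norm one, the function $\xi\mapsto\lambda(u(t_a+H\xi))$ has the form (6). Proposition 6.1 therefore gives

$$\|u\|+H\|\dot u\|\le C\bar\eta\le C\sigma\quad\text{on the whole block}.\tag{12}$$

*Propagation of the error.* Multiplying (11) by $(I-HA)/H$ gives

$$\frac{d}{dt}(P-u)=A(P-u)+G(t,P)+\frac uH-\dot u.$$

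By (12), the integral of $\|u/H-\dot u\|$ over the block is at most $C\sigma$.

Now regard $P$ and $u$ as piecewise functions on $[0,t_N]$. By (10) and (12), the jumps of $P-u$ and its initial error have total size at most $C\eta$. Variation of constants and Assumption 3.2(2) yield

$$\|P(t)-z(t)\|\le C\eta+L(\varrho+1)\int_0^t(t-s)^{-\vartheta}\|P(s)-z(s)\|\,ds.$$

Choose $\theta$ such that $L(\varrho+1)\int_0^1s^{-\vartheta}e^{-\theta s}ds\le1/2$. Multiplying by $e^{-\theta t}$ and taking the supremum gives $\|P-z\|\le C\eta$. Together with (10), this completes the induction if $K$ is large enough. □

Theorem 6.2 makes no assumption on the stability of the formulas. It therefore applies to any sequence of orders, and to oscillatory problems for which high-order BDF are unstable. To count steps, we also need a local consequence of its proof.

**Proposition 6.3.** *In Theorem 6.2, suppose also that $\vartheta=0$ and $d_N(t_N)=0$. Then, for $0<h\le2h_N$,*

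$$\max_{I_N}\|hR_hd_N\|\le C\max_{0\le j\le N}\eta_j.$$

**Proof.** Consider the last block. By (7), the numbers $t_N-t_{i-1}$ decrease at least by the factor $1-1/\Omega$ from one index to the next. Hence

$$N-a\le\sum_{a<i\le N}h_i^{-1}\le\Omega^2/h_N.$$

Let $U=P_N-P$. By (9), we have $\|U\|+\|\dot U\|+h_N\|\ddot U\|\le C\bar\eta/h_N$ on $I_N$. Write

$$hR_hd_N=hR_h\big(u/H-Au+\dot U-AU\big)-hR_h\big(G(t,P_N)-G(t,P)\big).$$

By (4) and (12), the time derivative of the first term has norm at most $C\bar\eta/h_N$. Since $G$ is Lipschitz, the second term has norm at most $Ch\|U\|\le C\bar\eta$. The left side vanishes at $t_N$, and the claim follows. □

### 6.2. The number of steps

We first study steps of constant length for $\dot z=Az$, where $A$ is self-adjoint and negative semidefinite. For a polynomial $w(\xi)$ of degree at most $k$, let $\|w\|$ be the sum of the norms of its coefficients. Define

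$$\begin{aligned}
\mathcal Dw&\triangleq R_h(w'-hAw),&\qquad\Theta&\triangleq(\Lambda'(0)I-hA)^{-1}(I-hA),\\
\mathcal Mw&\triangleq w(\cdot+1)-\Lambda\,\Theta\,(\mathcal Dw)(1),&\mathcal Tv&\triangleq v(\cdot+1)-\mathcal D\big(\Lambda\,\Theta\,v(1)\big).
\end{aligned}$$

The map $\mathcal M$ is the step (3) in the variable $\xi=(t-t_j)/h$, and $\mathcal D\mathcal M=\mathcal T\mathcal D$. Since $\Lambda'(0)\ge1$, we have $\|\Theta\|\le1$.

We use the following classical property of the BDF [6,8]. For $k\le6$ and $s\ge0$, the roots of

$$\sum_{i=1}^k\frac1i\lambda^{k-i}(\lambda-1)^i+s\lambda^k=0\tag{13}$$

lie in the open unit disc, except for the simple root $\lambda=1$ at $s=0$.

**Proposition 6.4.** *Let $k\le6$, let the norm come from an inner product, and let $A$ be self-adjoint and negative semidefinite. There is a constant $C$, depending only on $k$, such that for all $h>0$ and $l\ge0$,*

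$$\|\mathcal T^l\|\le C,\qquad\|\mathcal D\mathcal M^l\|\le C(l+1)^{-2}.$$

**Proof.** By the spectral theorem, it suffices to treat the scalar case $hA=-s$. The matrices $\mathcal D$, $\mathcal M$ and $\mathcal T$ are continuous in $s\in[0,\infty]$.

We have $(\mathcal Mw)(-i)=w(1-i)$ for $1\le i\le k$, and $(\mathcal D\mathcal Mw)(0)=0$. In the coordinates $w(0),\dots,w(-k)$, the matrix $\mathcal M$ is therefore the companion matrix of (13), with an additional zero eigenvalue. It is nilpotent at $s=\infty$.

For $s>0$, the map $\mathcal D$ is invertible, so $\mathcal T$ is similar to $\mathcal M$. By continuity, the two have the same characteristic polynomial for all $s$.

Fix a small $s_0>0$. On $[s_0,\infty]$, the powers of both matrices decay geometrically, uniformly by compactness. On $[0,s_0]$, let $\lambda(s)$ be the eigenvalue near $1$, and let $\mathcal P$ be the corresponding spectral projection of $\mathcal M$. Then $\mathcal M^l=\lambda^l\mathcal P+O(q^l)$ for some $q<1$. An analogous formula holds for $\mathcal T$, which proves the first bound.

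Let $w_*$ be the Taylor polynomial of degree $k$ of $e^{-s\xi}$. Then

$$\mathcal Dw_*=O(s^2),\qquad\mathcal Mw_*=e^{-s}w_*+O(s^2).$$

The map $\mathcal M-e^{-s}I$ has a uniformly bounded inverse on the kernel of $\mathcal P$. Hence $\mathcal Pw_*=w_*+O(s^2)$ and $\lambda=e^{-s}+O(s^2)$. Since $\mathcal Pw_*$ spans the range of $\mathcal P$, we get $\|\mathcal D\mathcal P\|=O(s^2)$. Thus

$$\|\mathcal D\mathcal M^l\|\le C\big(s^2e^{-sl/2}+q^l\big)\le C(l+1)^{-2}.\qquad\square$$

We can now state the convergence result for the solver.

**Theorem 6.5 (Termination and convergence).** *For each $k\le6$ there are $r_k,\beta_k>0$, depending only on $k$, with the following property. Suppose that Assumption 3.2 holds with $\vartheta=0$, that the norm comes from an inner product, that $A$ is self-adjoint, and that $\|\partial_t^iz\|\le\Gamma$ for $2\le i\le k+1$. Let $r\le r_k$ and $\beta\le\beta_k$.*

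*Then there are $\varepsilon_0>0$ and $K$, depending only on $k$, $r$, $\beta$, $\Gamma$ and the data, such that for all $x\in\mathbf X$ and $\varepsilon\le\varepsilon_0$, Algorithm 4.2 stops after at most $K\varepsilon^{-1/(k+1)}$ trials, and*

$$\max_j\max_{I_j}\|P_j-z\|\le K\varepsilon^{k/(k+1)}.$$

*In particular, these bounds hold uniformly on $\mathbf X$ for every model that satisfies Assumption 3.1.*

**Proof.** Assumption 3.2(2) implies that $A$ is negative semidefinite. We have $\eta_0\le C\varepsilon$ and $\eta_j\le\varepsilon$. For small $\varepsilon$, Theorem 6.2 therefore applies to the first $j$ accepted steps as long as $j\le c_0/\varepsilon$, for some $c_0>0$. It bounds their error by $C(j+1)\varepsilon$. We restrict attention to this part of the computation and show that the algorithm stops within it.

Let $N_0\triangleq\varepsilon^{-1/(k+1)}$. Call a trial from $t_j$ *short* if

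$$h\le\frac{c}{N_0+j},$$

where $c\in(0,1]$ will be chosen below. A short trial satisfies $h^{k+1}\le c\varepsilon$ and $h(j+1)\le c$. The main task is to bound the number of rejections in a sequence of consecutive short trials.

*The state of a short trial.* Let $Z_t$ be the Taylor polynomial of degree $k$ of $z$ at $t$. Define

$$w(\xi)\triangleq(P_j-Z_{t_j})(t_j+h\xi),\qquad v\triangleq\mathcal Dw.$$

We claim that, with $C_1$ independent of $c$,

$$\|w\|\le C_1(j+1)\varepsilon,\qquad\|v\|\le C_1\varepsilon,\qquad\|v(0)\|\le C_1c\,\varepsilon.\tag{14}$$

For $j=0$, this follows from $h\le\sqrt\varepsilon$ and $v(0)=0$.

For $j\ge1$, we have $h\le2h_j$, so $t=t_j+h\xi$ lies in $I_j$ for $\xi\in[-1/2,0]$. The bound on $w$ then follows from Theorem 6.2 and Taylor's theorem. With $Y=z-Z_{t_j}$,

$$v(\xi)=hR_h\big(d_j+G(t,P_j)-G(t,z)+\dot Y-AY\big).$$

Proposition 6.3 and (4) bound this by $C(\varepsilon+h(j+1)\varepsilon+h^{k+1})$ on $[-1/2,0]$. At $\xi=0$, only the difference of the values of $G$ remains. This proves (14).

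*One short trial.* For $\|E\|\le\varepsilon$, the polynomial $P^+$ in (3) has, at $t_j+h$, the state

$$w^+=w(\cdot+1)+E\Lambda+\rho,\qquad\|\rho\|\le Ch^{k+1}.\tag{15}$$

Here $\rho$ comes from the change of Taylor polynomial. Equation (3) is equivalent to $(\mathcal Dw^+)(0)=\chi(E)$, where, with $t=t_j+h$,

$$\chi(E)\triangleq hR_h\big(G(t,z(t)+w^+(0))-G(t,z(t))\big).$$

By (14), $\|\chi(E)\|\le Cc\varepsilon$. We can thus write (3) as

$$E=\Theta\big(\chi(E)-v(1)-(\mathcal D\rho)(0)\big).\tag{16}$$

Let $\tau$ be a positive multiple of $\varepsilon$, to be fixed shortly. For small enough $c$, we have $\|v(0)\|\le\tau$ and $\|\chi(E)\|+\|\mathcal D\rho\|\le\tau$. Moreover, every accepted short trial satisfies

$$\|E\|\le\|v\|+\tau,\qquad\|w^+-\mathcal Mw\|\le\tau.\tag{17}$$

If $\|v\|+\tau\le\varepsilon$, the right side of (16) maps the ball $\|E\|\le\varepsilon$ into itself. By Brouwer's theorem, the trial is then accepted.

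*Trials of equal length.* Call a maximal sequence of consecutive short trials a *string*. A string begins either with the first trial or after a rejection. The changes of $h$ divide a string into *phases*.

Let $w_l$ and $v_l$ be the states after $l$ accepted steps of a phase, and let $E_l$ be the correction in its $l$th step. By (17) and Proposition 6.4, there is a constant $\kappa\ge1$, depending only on $k$, such that

$$\|v_l\|+\tau\le\kappa\big(\|v_0\|+\tau\big),\tag{18}$$

$$\|v_l\|+\tau\le\kappa\big((l+1)^{-2}\|w_0\|+\tau\big).\tag{19}$$

Indeed, the unperturbed part of $v_l$ is $\mathcal T^lv_0=\mathcal D\mathcal M^lw_0$, and the perturbations contribute at most $\tau\sum_i\|\mathcal D\mathcal M^i\|$.

Next, (15) gives $\|v_i-v_{i-1}(\cdot+1)\|\le C(k)\|E_i\|+\tau$. We also have $\|v_i(0)\|\le\tau$ for every $i$. For $l\ge k$, these relations bound $v_l$ at the $k+1$ points $0,-1,\dots,-k$. After enlarging $\kappa$, still depending only on $k$, we obtain

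$$\|v_l\|\le\kappa\Big(\max_{l-k<i\le l}\|E_i\|+\tau\Big).\tag{20}$$

We now set

$$r_k\triangleq\frac1{2\kappa},\qquad\beta_k\triangleq\frac1{2^{k+3}\kappa^2},\qquad\tau\triangleq\frac{\beta\varepsilon}{2\kappa},$$

and fix $c$ accordingly.

*Changes of length.* Replacing $h$ by $\theta h$ replaces $v$ by $\theta R_{\theta h}(I-hA)\,v(\theta\,\cdot)$. The operator in front has norm at most $\max(1,\theta)$. Hence a doubling multiplies $\|v\|$ by at most $2^{k+1}$, and a rejection leaves a state of norm at most $\tau+r\|v\|$.

Call a phase *clean* if $\|v_0\|\le\varepsilon/(2\kappa)$. By (18), a clean phase contains no rejection.

If any phase ends with a doubling, then (20) bounds the next state by $2^{k+2}\kappa\beta\varepsilon\le\varepsilon/(2\kappa)$. The next phase of the string, if there is one, is therefore clean.

If a phase ends with a rejection, then (18) bounds the next state by $\frac12\|v_0\|+\frac32\tau$. By (14), after $J$ consecutive phases of this kind the state has norm at most $2^{-J}C_1\varepsilon+3\tau$. Since $3\tau\le\varepsilon/(4\kappa)$, a constant $J$ suffices to reach a clean phase. Thus every string contains at most $J$ rejections.

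*Counting.* A string that follows a rejection from $t_j$ starts with $h>rc/(N_0+j)$. Therefore, apart from a possible initial string, every trial from every node $t_j$ satisfies

$$h\ge\frac{c'}{N_0+j},\qquad c'\triangleq r^{J+1}c.\tag{21}$$

In the initial string, $h\ge r^J\sqrt\varepsilon/2$, and there are at most $C\log(2/\varepsilon)$ phases. Consider one that starts at $t_j$. By (14), (17) and (19), its corrections are at most $\beta\varepsilon$ after $C\sqrt{j+1}$ steps. It then ends within $k+1$ further steps. Each phase thus increases $\sqrt{j+1}$ by at most a constant. The number $j_1$ of accepted steps in the initial string therefore satisfies

$$j_1\le C\log^2(2/\varepsilon)\le CN_0.$$

If $N\ge j_1$ steps have been accepted, (21) gives

$$1\ge\sum_{j=j_1}^{N-1}\frac{c'}{N_0+j}\ge c'\log\frac{N_0+N}{N_0+j_1}.$$

Hence $N\le CN_0$. For small $\varepsilon$ this is less than $c_0/\varepsilon-1$, so the restriction made at the start is never reached.

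All trial lengths are now at least $\sqrt\varepsilon/C$. The first is at most $\sqrt\varepsilon$, and there are at most $N$ doublings. Consequently, there are at most $N+C$ rejections, and the algorithm stops after at most $CN_0$ trials. Theorem 6.2 bounds the error by $CN_0\varepsilon=C\varepsilon^{k/(k+1)}$.

For the last assertion, take $A=0$ and the Euclidean norm. A bound $\Gamma$ exists because $\mathbf X\times[0,1]$ is compact. □

### 6.3. Box-constrained minimization

The bound of Theorem 6.5 is weaker than the linear law assumed in [15]. It is nevertheless enough for every $\alpha\in(0,1)$. The proof follows the argument of [15].

**Theorem 6.6 (Convergence to a stationary point).** *Suppose that Assumption 3.1 holds, and that $f^*$ is computed in one of two ways:*

*(a) by Algorithm 4.2, with $r\le r_k$, $\beta\le\beta_k$ and $\varepsilon_1\le\varepsilon_0$; or*

*(b) by $(k,\omega)$-runs that reach $t=1$ and satisfy $\sum_j\eta_j\le C_0\sqrt\varepsilon$, for fixed $k$, $\omega$ and $C_0$.*

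*Then Algorithm 5.1 has infinitely many unsuccessful iterations. Every accumulation point $x^*$ of the corresponding iterates satisfies*

$$\langle\nabla f(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathbf X.$$

**Proof.** By Theorem 6.5 or Theorem 6.2, we have $|f^*(\varepsilon,x)-f(x)|\le C\sqrt\varepsilon$ on $\mathbf X$ for small $\varepsilon$.

Between unsuccessful iterations, the computed cost decreases strictly on a finite mesh. Hence there are infinitely many unsuccessful iterations, and $\varepsilon,\Delta\to0$. After the first halving, $2\Delta>\varphi(\varepsilon)^{\alpha/2}$ always holds. Since $\alpha<1$, it follows that $\sqrt\varepsilon/\Delta\to0$.

Let $x_i\to x^*$ along unsuccessful iterations, and let $e=\pm e_l$ be a feasible direction at $x^*$. For large $i$ we have $x_i+\Delta e\in\mathbf X$, and therefore

$$\frac{f(x_i+\Delta e)-f(x_i)}{\Delta}\ge-\frac{10\zeta\varepsilon+2C\sqrt\varepsilon}{\Delta}.$$

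In the limit, $\langle\nabla f(x^*),e\rangle\ge0$. Every vector $x-x^*$ with $x\in\mathbf X$ is a non-negative combination of such directions. □

## 7. Examples

We first recall why smoothness is not enough. Let $\dot z=b(t)$ and $z(0)=0$, where $b\ge0$ is a non-zero $C^\infty$ function supported in $(1/2,1)$. Take $t_j=2^{j-N}$ for $1\le j\le N$, with $N\ge2$, and $P_j=0$ for all $j$. Every $\eta_j$ vanishes, but the final error is $\int b>0$. Thus Theorem 6.2 fails under the smoothness assumptions of [15] alone.

We next show that analyticity does not protect every solver. On $\mathbf X=[-1,1]$, consider

$$\dot z_1=2t,\qquad\dot z_2=25(t^2-z_1),\qquad\dot z_3=z_2,\qquad\dot z_4=x\,(z_2^4+\lambda z_3^3),\tag{22}$$

with $z(x,0)=(0,0,0,x^2)$ and $F(z)=z_4$. The solution is $(t^2,0,0,x^2)$. Hence $f(x)=x^2$, and the only stationary point is $0$.

We apply the Dormand–Prince 5(4) pair [3]. Let $\mathcal A$ be its coefficient matrix and $c$ its vector of nodes. Its weights and error weights are

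$$b=\Big(\tfrac{35}{384},0,\tfrac{500}{1113},\tfrac{125}{192},-\tfrac{2187}{6784},\tfrac{11}{84},0\Big),$$

$$d=\Big(\tfrac{71}{57600},0,-\tfrac{71}{16695},\tfrac{71}{1920},-\tfrac{17253}{339200},\tfrac{22}{525},-\tfrac1{40}\Big).$$

Powers of vectors are taken componentwise. The tableau satisfies $c^2-2\mathcal Ac=e_2/25$. Set

$$p\triangleq\mathcal Ae_2=\Big(0,0,\tfrac9{40},-\tfrac{56}{15},-\tfrac{25360}{2187},-\tfrac{355}{33},0\Big),\qquad
q\triangleq\mathcal Ap=\Big(0,0,0,\tfrac45,\tfrac{7208}{2187},\tfrac{91}{22},0\Big).$$

Direct calculation gives $b^Tp=d^Tp=0$ and

$$d^Tp^4\approx-351.2,\qquad d^Tq^3\approx1.164,\qquad b^Tp^4\approx-3948,\qquad b^Tq^3\approx-1.940.$$

Only the signs of these four numbers are needed. Choose $\lambda\triangleq-d^Tp^4/d^Tq^3>0$. Then $B\triangleq-b^T(p^4+\lambda q^3)>0$.

Take a step of any length $h$ from a point with $(z_1,z_2,z_3)=(t^2,0,0)$. The stage derivatives of $z_2$, $z_3$ and $z_4$ are

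$$h^2e_2,\qquad h^3p,\qquad xh^{12}(p^4+\lambda q^3).$$

The first three components therefore remain exact, and the error estimate is zero in all four components. However, $z_4$ changes by $-Bxh^{13}$.

Suppose that the first step does not depend on $x$, and that the controller multiplies the step by $\omega>1$ after a zero estimate. The step may be capped by a fixed maximum and by the end of the interval. Then the longest step is bounded below independently of $\varepsilon$, and

$$f^*(\varepsilon,x)=x^2-\theta(\varepsilon)x,\qquad\theta(\varepsilon)=B\sum_jh_j^{13}\ge\theta_0>0.$$

At an unsuccessful iteration of Algorithm 5.1, either $x_i+\Delta>1$ or $2x_i+\Delta-\theta(\varepsilon)\ge-10\zeta\varepsilon/\Delta$. Every accumulation point of these iterates is therefore at least $\min(1,\theta_0/2)$, and none is stationary.

## 8. Conclusion

For analytic models, the starting error and the corrections of a BDF solver with bounded step growth bound its global error, once their sum is small. This holds for any sequence of orders and uniformly in the design parameter. Under Assumption 3.2, it also holds uniformly in the stiffness and the spatial grid.

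With conservative step control, the BDF of each fixed order $k\le6$ reaches the final time and converges with its full order. This supplies the error bound that adaptive precision pattern search requires.

Two cases remain open. Theorem 6.2 covers the formulas of DASPK, but we have not bounded the number of steps taken by that code's own step and order heuristics. The results also do not cover non-analytic smoothing of model equations, for which the first example shows that some further safeguard is needed.
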